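\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Price of Learned Quantization Centers\\ with an Application to Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model whose weights take $m$ learned values (centers) occupies about $\log_2 m$ bits per weight. We ask how many bits per weight a polynomial-time method needs, in the worst case, to perform as well as the best such model, when it may output any efficiently evaluable predictor. Our main lower bounds assume that random 3XOR with inverse-polynomial noise is pseudorandom. They cover $m$ and condition numbers up to a small power of the dimension $d$. For data with ternary inputs that are separated by a linear classifier with $m\ge2$ centers, the answer is $\Theta(m\log d)$, which is \emph{exponential} in the bit width. This many bits give zero training error, and a small constant fraction of them cannot give error $0.49$. For equally spaced centers and polynomial-size datasets, $\log_2m+(\frac12+o(1))\log_2d$ bits suffice, and under subexponential LWE the constant $\frac12$ is sharp for polylogarithmic $m$. For distillation with a smooth, strongly convex loss of condition number $\kappa$ and $m\ge3$, the answer is $\log_2m+\frac12\log_2\kappa\pm O(1)$. Finally, we construct federations of $O(\log\kappa)$ clients in which every client working alone pays these extra bits, while one round of averaging removes them.
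\end{abstract}

\section{Introduction}

In personalized federated learning (FL), each client wants a model that suits its own data and fits in its own memory. QuPeD, due to Ozkara, Singh, Data and Diggavi \cite{quped}, pursues both goals. Training is done in full precision, each client chooses its architecture and its number $m$ of quantization centers, and models communicate through distillation. The centers are optimized against the loss together with the weights. Thus the problem behind a client's objective is
\begin{equation}\label{eq:main}
\min_{x\in\cQ_m}f(x),\qquad \cQ_m:=\{x\in\R^d:\ x\text{ has at most }m\text{ distinct entries}\}.
\end{equation}
The guarantees in \cite{quped} concern first-order stationarity for a relaxation of \eqref{eq:main}. They do not compare the resulting model with the best one that the client could have stored.

Hardness of solving \eqref{eq:main} exactly would not settle this comparison. The client could spend one more bit per weight, or distill into another architecture of the same size. We therefore ask: \emph{how much memory does an efficient method need to match the best $m$-center model, if it may use that memory in any way it likes?} We answer this for linear models, where full-precision training is easy, so that the whole difficulty comes from compression.

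\medskip\noindent\textbf{Contributions.} Logarithms are in base 2. The lower bounds are worst-case results. Unless stated otherwise, they assume hardness of noisy 3XOR (Assumption A.1) and $m,\kappa\le d^c$ for a small constant $c>0$.
\begin{itemize}
\item For ternary inputs separated by a model with $m\ge2$ learned centers, $\Theta(m\log d)$ bits per weight are necessary and sufficient in polynomial time (Theorem~\ref{thm:learned}). An unbounded learner needs only $\log m+o(1)$. So matching a $b$-bit model costs $\Theta(2^b\log d)$ bits per weight.
\item For equally spaced centers and polynomial-size datasets, the cost falls to at most $\log m+(\frac12+o(1))\log d$. Under subexponential learning with errors (LWE), for a suitable polylogarithmic $m$, the attainable error jumps from $\frac12-o(1)$ to $0$ at $\frac12\log d\pm O(\log\log d)$ bits per weight (Theorem~\ref{thm:grid}).
\item For distillation with condition number $\kappa$ and $m\ge3$, the cost is $\log m+\frac12\log\kappa\pm O(1)$. For quadratic losses we refine this in terms of the Hessian spectrum (Theorem~\ref{thm:distill}).
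\item There are federations of $O(\log\kappa)$ clients in which each client alone needs $\frac12\log\kappa-O(1)$ extra bits per weight to reach a given loss, and together they need none (Theorem~\ref{thm:fl}). Here the benefit of collaboration is purely computational.
\end{itemize}
All of these results concern the size of the deployed model. Communication is not restricted.

\medskip\noindent\textbf{Related work.} We are not aware of earlier matching bounds on the memory that efficient methods need to compete with quantized models.

\textit{Learning quantized models:} Han et al.\ \cite{han} cluster the weights and then train the centers. ProxQuant \cite{proxquant}, QuPeD \cite{quped} and the recent DuetQ \cite{duetq} come with convergence analyses for their iterations. The limits in \cite{op,layerwise} are information-theoretic: they concern Gaussian weights, or the approximation power of given formats. In our instances an excellent quantized model exists, and the obstacle is finding anything of comparable size. Our Algorithm~\ref{alg} combines clustering with Babai's rounding \cite{babai}, which underlies GPTQ \cite{gptq}, and it chooses step sizes as WaterSIC does \cite{watersic}. The upper bounds all use standard tools, and the main contribution is the lower bounds.

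\textit{Hardness of finding small models:} Pitt and Valiant \cite{pv} showed that finding a consistent threshold function with $0/1$ weights is NP-hard. Hardness of approximating nearest lattice points and codewords \cite{abss,alekhnovich} likewise fixes the output format. The closest work is by Garg et al.\ \cite{garg}, who use pseudorandom generators to build tasks on which efficient learners need far more parameters than unbounded ones. Their small model evaluates a generator, and they ask whether the phenomenon occurs in real-world problems. Hirahara \cite{hirahara} proves NP-hardness of approximating the smallest consistent program. We follow the scheme of \cite{garg}: a pseudorandom object cannot be efficiently compressed. Our datasets are also constructed, but the small model is an ordinary quantized linear model, and the bounds are tight.

\textit{Average-case reductions:} Daniely \cite{daniely} uses random XOR to show that halfspaces are hard to learn agnostically. Our datasets are separable. Lifting noisy parities to a power-of-two modulus appears in \cite{lwyy}, and reading modular equations over the reals is familiar from continuous LWE \cite{clwe}. Our correction of sparse noise is inspired by \cite{jls}, where the correction is quadratic in the secret; we need one that is linear. The prefix queries in Section~\ref{sec:p1} come from the augmented index problem \cite{mnsw}.

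\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:central} and~\ref{sec:fl} state the centralized and federated results, and Sections~\ref{sec:p1}--\ref{sec:p3} prove them. Two lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

We compare against the class $\cQ_m$ of models with learned centers, and against its subclass $\cG_m:=\{0,\dots,m-1\}^d$ with equally spaced centers. Asymptotic notation refers to $d\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2:=x^THx$.

\subsection{Compression Schemes}

A \emph{scheme} consists of two polynomial-time algorithms. The randomized training algorithm reads the entire instance and outputs a bit string $\pi$. The deterministic inference algorithm reads $\pi$ and an input $a$, and outputs a prediction $h_\pi(a)$. The two may share advice and random bits that are independent of the instance, such as a fixed backbone or a random rotation. The scheme has \emph{rate} $R$ if $|\pi|\le Rd$.

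This covers quantization-aware training, vector quantization, pruning, entropy coding and distillation into any architecture. Any polynomial-time protocol among clients that hold parts of the instance also counts as a training algorithm.

\subsection{Classification and Distillation}

A \emph{classification instance} is a list of $N$ examples $(a_j,y_j)\in\{-1,0,1\}^d\times\{\pm1\}$. A vector $x$ \emph{separates} it if $y_j\ip{x}{a_j}>0$ for all $j$. The \emph{error} of a predictor is the fraction of examples it misclassifies. A lower bound on this error is also a lower bound on test error, under the uniform distribution on the list.

A \emph{distillation instance} consists of a rational teacher $w\in\R^d$ and rational inputs $a_1,\dots,a_N\in\R^d$. The loss of a predictor $h$ is
\begin{equation}\label{eq:kd}
f(h):=\sum_{j=1}^N\big(h(a_j)-\ip{w}{a_j}\big)^2 .
\end{equation}
A linear student $x$ has loss $f(x)=\|x-w\|_H^2$, where $H:=\sum_ja_ja_j^T$. We call $H$ the Hessian.

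\section{Centralized Model Quantization}\label{sec:central}

\noindent\textbf{Assumptions.} The upper bounds are unconditional. The lower bounds use the following assumptions.

\medskip\noindent\textbf{A.1} \textit{(Noisy 3XOR):} There is a constant $\delta\in(0,\frac1{10}]$ with the following property. Let $k=\lceil d^{1-\delta}\rceil$, and let $M\in\{0,1\}^{d\times k}$ have independent uniform rows of Hamming weight three. Let $u\in\{0,1\}^k$ be uniform, and let $\eta\in\{0,1\}^d$ have independent Bernoulli$(d^{-\delta})$ entries. Then every polynomial-size circuit family distinguishes $(M,Mu+\eta\bmod2)$ from $(M,\text{uniform})$ with advantage at most $d^{-\delta}$, for all large $d$.

\medskip\noindent\textbf{A.2} \textit{(Subexponential LWE):} There is an integer constant $C$ with the following property. For $q=2^P$ and $\ell=P^C$, there is a distribution $\chi$ on $\{0,\dots,\ell\}$ such that circuits of size $2^P$ distinguish $(A,Au+\eta\bmod q)$ from uniform with advantage $o(1)$ as $P\to\infty$. Here $A$ is uniform over $\mathbb Z_q$, with $\ell$ columns and at most $2^P$ rows, $u\in\mathbb Z_q^\ell$ is uniform, and $\eta$ has independent entries drawn from $\chi$.

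\medskip\noindent\textbf{Notes on assumptions.} A.1 is a decisional form of the sparse parity-with-noise assumption studied in \cite{alekhnovich,abw}, and an arbitrarily small $\delta$ is enough. We put $c:=\delta/100$ throughout. With $\chi$ a truncated and shifted discrete Gaussian, A.2 is LWE \cite{regev} with subexponential security and modulus. It is used only in Theorem~\ref{thm:grid}(iii). Some assumption is unavoidable, since \eqref{eq:main} can be solved for our losses if $\mathrm P=\mathrm{NP}$.

\medskip\noindent\textbf{Results for classification.}

\begin{theorem}[Learned centers]\label{thm:learned}\leavevmode
\begin{enumerate}
\item[(i)] There is a scheme of rate $(m+1)\log(d+1)+2$ that has zero error on every instance separated by a vector in $\cQ_m$.
\item[(ii)] Assume A.1. There is a constant $c_1>0$ such that, for $2\le m\le d^c$, there is a distribution on instances of polynomial size with the following properties. With probability $1-o(1)$, the instance is separated by a vector in $\cQ_m$. For every fixed $\gamma\in(0,\frac12)$, every scheme of rate at most
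\[
c_1\gamma^2\,m\log d
\]
has error greater than $\frac12-\gamma$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Equally spaced centers]\label{thm:grid}\leavevmode
\begin{enumerate}
\item[(i)] There is a scheme of rate $\log m+\frac12\log d+\frac12\log\log(2N)+2$ that has zero error, with probability at least $1-4^{-d}$, on every instance separated by a vector in $\cG_m$.
\end{enumerate}
In each of the following cases there is a distribution on instances with $N=d^2$ examples that are separated by a vector in $\cG_m$ with probability $1-o(1)$, and on which every scheme of rate at most $R$ has error at least $\frac12-3/\log d$ with probability $1-o(1)$.
\begin{enumerate}
\item[(ii)] A.1 holds, $m=2$ and $R=c\log d$.
\item[(iii)] A.2 holds, $m\ge(\log d)^{C'}$ and $R=\frac12\log d-C'\log\log d$, for a sufficiently large constant $C'$.
\end{enumerate}
\end{theorem}

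\begin{remark}[Where the difficulty lies]
The hard instances of Theorem~\ref{thm:learned} use the centers $0,1,B^{-1},\dots,B^{-(m-2)}$ for a known power of two $B$. Revealing the centers therefore does not help. The exponential gap comes from allowing unequal spacing, which any method that learns its centers does.
\end{remark}

\begin{remark}[Number of centers]
Suppose a polynomial-time method outputs a linear model with $m'\le d^{c/2}$ centers, stored to any precision, and count a zero score as an error. Keep the assignment of weights to centers, and recompute the centers as in Section~\ref{sec:up1} on the correctly classified examples. This gives a scheme of rate $\log m'+o(1)$ whose error is no larger. So, under A.1, such a method needs $d^{\Omega(1)}$ centers to beat guessing by a constant, even when a perfect $1$-bit model exists.
\end{remark}

\begin{algorithm}[h]
\caption{Cluster and Refine}\label{alg}
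\textbf{Input:} teacher $w$, rational matrix $H\succeq I$, number of centers $m$.
\begin{algorithmic}[1]
\STATE Compute $x^0\in\arg\min_{x\in\cQ_m}\|x-w\|$ and let $\rho=\|x^0-w\|$. If $\rho=0$, output $x^0$.
\STATE Factor $H=U^T\mathrm{diag}(D_1,\dots,D_d)U$ with $U$ unit upper triangular. Set $r_j=\lceil\frac12\log D_j\rceil$.
\STATE Choose $\Delta\in[1-\frac1d,1]\cdot2\rho/\sqrt d$ with $O(\log d)$ significant bits.
\FOR{$j=d$ \textbf{down to} $1$}
\STATE Set $\hat x_j=x^0_j+2^{-r_j}\Delta z_j$, where $z_j\in\mathbb Z$ minimizes $|(U(\hat x-w))_j|$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} the model $\hat x$, described by $(x^0,\Delta,r,z)$.
\end{algorithm}

\medskip\noindent\textbf{Description of the algorithm.} Line 1 fits the centers to the weights and ignores the loss. This is one-dimensional $m$-means, which dynamic programming solves exactly in polynomial time \cite{kmeans}. The remaining lines encode the residual just finely enough to make up for having ignored the loss.

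\medskip\noindent\textbf{Result for distillation.}

\begin{theorem}[Distillation]\label{thm:distill}\leavevmode
\begin{enumerate}
\item[(i)] Let $I\preceq H\preceq2^dI$ and $\bar\kappa:=(\det H)^{1/d}$. Suppose that, for some $\mu>0$ and all $x$,
\[
\mu\|x-w\|^2\le f(x)-f(w)\le\mu\|x-w\|_H^2 .
\]
Suppose also that $w\in(2^{-p}\mathbb Z\cap[-2^p,2^p])^d$, where $m(p+\log d)=o(d)$. Then Algorithm~\ref{alg} gives $f(\hat x)\le\min_{\cQ_m}f$ at rate
\[
\log m+\tfrac12\log\bar\kappa+2\log(2+\tfrac12\log\bar\kappa)+5+o(1).
\]
If $H=\kappa I$, the rate is $\log m+\frac12\log\kappa+4+o(1)$.
\item[(ii)] Assume A.1, and let $3\le m\le d^c$ and $1\le\alpha\le d$. Let $1\le\lambda_1\le\dots\le\lambda_d\le d^c$, with at least $d^{1-\delta/2}$ of the $\lambda_j$ equal to $1$, and put $\bar\kappa:=(\prod_j\lambda_j)^{1/d}$. There is a distribution on distillation instances, with $j$-th Hessian eigenvalue in $[(1-\frac1d)\lambda_j,\lambda_j]$ and with $p=O(\log d)$, on which every scheme of rate at most
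\[
\log(m-2)+\tfrac12\log(\bar\kappa/\alpha)-1.1
\]
has $f(h_\pi)>\alpha\min_{\cG_m}f\ge\alpha\min_{\cQ_m}f$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part (i) with $H=\kappa I$ covers every smooth, strongly convex loss with minimizer $w$ and condition number $\kappa$. In part (ii), take $\lceil d^{1-\delta/2}\rceil$ eigenvalues equal to $1$ and the rest equal to $\kappa\le d^c$. We call this the \emph{two-level spectrum}. It has $\log\bar\kappa=\log\kappa-o(1)$, so the optimal worst-case rate is $\log m+\frac12\log\kappa\pm O(1)$. Part (ii) does not cover $m=2$.

\begin{remark}[Fitting the centers to the loss]
Section 2.1 of \cite{quped} argues that centers should be fitted to the loss rather than to the weights. Line 1 of Algorithm~\ref{alg} alone has excess loss within a factor $\kappa$ of the optimum. By part (ii), for $m\ge3$ this factor is tight up to a constant, so the argument is right at the global optimum. However, part (ii) also shows that every scheme of rate $\log m+O(1)$ loses a factor $\Omega(\kappa)$ in the worst case. A better guarantee must use further structure in the data.
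\end{remark}

\section{Quantization in FL via Collaboration}\label{sec:fl}

Other clients can supply such structure. A \emph{federation} consists of $n$ distillation instances. Client $i$ holds a full-precision model $w_i$ and its own inputs, and these define its loss $f_i$ through \eqref{eq:kd}.

\begin{theorem}\label{thm:fl}
Assume A.1. There is an absolute constant $C_0$ such that, for $2\le\kappa\le d^c$, $n\ge C_0\log\kappa$ and $4n\le m\le d^c$, there is a distribution on federations whose Hessians have condition number $(1+o(1))\kappa$ and for which the following hold.
\begin{enumerate}
\item[(i)] For each $i$, every scheme of rate at most $\log m+\frac12\log\kappa-2.1$ that sees only the instance of client $i$ has $f_i(h_\pi)>0.26d$ with probability $1-o(1)$.
\item[(ii)] Let $\hat x$ be a point of $\cG_m$ nearest to $\frac1n\sum_iw_i$. For large $d$, with probability at least $0.98$, we have $f_i(\hat x)\le0.26d$ for all $i$.
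\end{enumerate}
\end{theorem}

\begin{remark}[Data and resource heterogeneity]
With the smallest allowed $n$ and $m$, the clients need $\log\log\kappa+O(1)$ bits per weight together and more than $\frac12\log\kappa-O(1)$ alone. Each client knows its loss exactly, so more local samples would not help, and an unbounded client would not need the others. Differences between the clients' data thus lower the memory that each of them needs. This is an existence result, and we make no such claim for arbitrary federations.
\end{remark}

\section{Proof of Theorem~\ref{thm:learned}}\label{sec:p1}

We prove the upper bound first. The lower bound has three steps. We construct a pseudorandom vector with about $m\log d$ bits per entry that equals a linear function of a short table, minus a small integer carry, plus sparse noise. We then store the table, the carry and the noise in $O(d)$ weights with $m$ centers. Finally, we write down examples whose labels are the bits of the vector. The case $m=2$ of part (ii) follows from Theorem~\ref{thm:grid}(ii) by taking $c_1\le c$, so the lower bound here treats $m\ge3$.

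\subsection{Upper Bound}\label{sec:up1}

We use the determinant argument of \cite{muroga}. Let $x^*\in\cQ_m$ separate the instance. Group the coordinates by their center, and let $b_j\in\mathbb Z^m$ list the sums of $y_ja_j$ over the groups, so that $\|b_j\|_1\le d$. After scaling, the vector of centers of $x^*$ lies in the polyhedron $\{g\in\R^m:\ip{g}{b_j}\ge1\ \forall j\}$.

A minimal face of this polyhedron is the solution set of at most $m$ linearly independent equations $\ip{g}{b_j}=1$. Solve them on a set of independent columns and set the other coordinates to zero. In Cramer's rule, the denominator is a nonzero integer. Each numerator is a determinant whose rows have $\ell_1$-norm at most $d+1$. Hence the solution satisfies $\|g\|_\infty\le(d+1)^m$.

It follows that the linear program
\[
\|x\|_\infty\le(d+1)^m,\qquad y_j\ip{x}{a_j}\ge1\quad\text{for all }j
\]
over $x\in\R^d$ is feasible. The scheme finds a solution and rounds each entry to the nearest multiple of $1/d$. Each inner product changes by at most $\frac12$, so the error is zero. Each entry takes at most $2(d+1)^{m+1}$ values, which proves (i).

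When the groups are known, the same program and rounding can be applied to $g$ itself. This describes the centers with $O(m^2\log d)$ bits in total.

\subsection{A Pseudorandom Vector with Small Carries}

Let $\T_P:=2^{-P}\{0,\dots,2^P-1\}$. Call a pair $(M,v)$ with $v\in\T_P^{d_0}$ \emph{pseudorandom} if polynomial-size circuits distinguish it with advantage $o(1)$ from the pair in which $v$ is uniform and independent of $M$.

Let $d_0\le d$, and let $M$ consist of the first $d_0$ rows of the matrix in A.1. Draw independent copies $(u^{(l)},\eta^{(l)})$, $l\in[P]$, of the secret and of the first $d_0$ noise bits. Define, with arithmetic over the reals,
\begin{equation}\label{eq:carry}
T:=\sum_{l=1}^P2^{-l}u^{(l)},\qquad e:=\sum_{l=1}^P2^{-l}\eta^{(l)},\qquad s:=\lfloor MT+e\rfloor,\qquad v:=MT-s+e .
\end{equation}
Then $v\in\T_P^{d_0}$, and $s\in\{0,1,2,3\}^{d_0}$ however large $P$ is. We have $0\le e_i<1$ and $\Pr(e_i\ne0)\le Pd^{-\delta}$. So Markov's inequality gives
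\begin{equation}\label{eq:noise}
\Pr\big(|\mathrm{supp}(e)|>d^{1-\delta/2}\big)\le Pd^{-\delta/2}.
\end{equation}

\begin{lemma}\label{lem:prg}
Under A.1, if $P\le d^{\delta/10}$, the pair $(M,v)$ in \eqref{eq:carry} is pseudorandom.
\end{lemma}

The proof is in Appendix~\ref{app:prg}. All our lower bounds end with the following step.

\begin{lemma}\label{lem:transfer}
Let $(M,v)$ be pseudorandom, and let an instance be generated from it by a randomized polynomial-size circuit. Say that a predictor succeeds if its error, or its loss, is at most a prescribed value. Suppose that each fixed predictor succeeds with probability at most $\varepsilon$ when $v$ is uniform. Then a scheme of rate $R$ succeeds with probability at most $2^{Rd+1}\varepsilon+o(1)$.
\end{lemma}

\begin{proof}
Fix the shared random bits. The scheme has fewer than $2^{Rd+1}$ possible predictors, so it succeeds with probability at most $2^{Rd+1}\varepsilon$ when $v$ is uniform. A polynomial-size circuit can generate the instance, run the scheme and test for success. Hence the success probability under the true pair is larger by at most $o(1)$.
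\end{proof}

\subsection{Storing the Noise}

Set
\[
\beta=\lfloor\tfrac{\delta}{10}\log d\rfloor,\qquad B=2^\beta,\qquad L=m-2,\qquad P=\beta L,\qquad K=\lceil4/\delta\rceil .
\]
For large $d$ we have $P\le d^{\delta/10}$. Let $d_0$ be the largest multiple of $B^2$ that is at most $d/(4K+8)$. The $m$ centers are $\mathcal C:=\{0,1,B^{-1},\dots,B^{-L}\}$.

The noise $e$ is sparse, but its support is secret. So we cannot give the noisy positions extra weights of their own. The next lemma lets nearby positions share weights.

\begin{lemma}\label{lem:noise}
There is an explicit matrix $E\in\{-1,0,1\}^{d_0\times2Kd_0}$, depending only on $d_0$, $B$ and $K$, such that with probability $1-o(1)$ we have $e=Eg$ for some $g\in\mathcal C^{2Kd_0}$.
\end{lemma}

\begin{proof}
Split $[d_0]$ into blocks of size $B^2$, and identify each block with the affine plane over the field with $B$ elements. Let $\Lambda$ be the $B^2\times B^2$ incidence matrix between points and non-vertical lines. Let $E$ be block diagonal, with each block consisting of $K$ copies of $[\Lambda\mid-I]$ side by side.

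Take a point $i$ and an integer $1\le z\le B$, and choose $z$ non-vertical lines through $i$. Every other point lies on at most one of them. Let $g_1$ indicate these lines, and let $g_2$ indicate the points other than $i$ that they cover. Then $\Lambda g_1-g_2$ equals $z$ at $i$ and vanishes elsewhere.

For $l\in[P]$ we have $2^{-l}=zB^{-t}$, with $t=\lceil l/\beta\rceil\in[L]$ and $z=2^{\beta t-l}<B$. So one copy of $[\Lambda\mid-I]$, with weights $B^{-t}(g_1,g_2)$, produces $2^{-l}$ at position $i$ and zero elsewhere. Unused copies get weight $0$. It therefore suffices that every block has at most $K$ pairs $(i,l)$ with $\eta^{(l)}_i=1$.

For a given block this fails with probability at most $(B^2Pd^{-\delta})^K\le d^{-K\delta/2}\le d^{-2}$. A union bound over the blocks finishes the proof.
\end{proof}

\subsection{The Instance}

Write $v_i=\sum_{l=1}^Pv_{i,l}2^{-l}$ in binary. For each $(i,l)\in[d_0]\times[P]$ we create one example, with label $2v_{i,l}-1$. Let
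\[
\theta:=\sum_{l'<l}v_{i,l'}2^{-l'}+2^{-l}\in\T_P .
\]
The label is $+1$ exactly when $v_i\ge\theta$. Let $T_{j,t}$ and $\theta_t$, for $t\in[L]$, be the base-$B$ digits of $T_j$ and $\theta$. The following table defines a ternary input $a'$ and a weight vector $x'$ with entries in $\mathcal C$.

\begin{center}
\begin{tabular}{llll}
\toprule
Coordinates & Input $a'$ & Weight $x'$ & Contribution\\
\midrule
$(j,t,b)\in[k]\times[L]\times[B]$ & $M_{ij}$ & $B^{-t}\one[b\le T_{j,t}]$ & $(MT)_i$\\
$(i',b)\in[d_0]\times[3]$ & $-\one[i'=i]$ & $\one[b\le s_{i'}]$ & $-s_i$\\
$j\in[2Kd_0]$ & $E_{ij}$ & $g_j$ (Lemma~\ref{lem:noise}) & $e_i$\\
$(t,b)\in[L]\times[B]$ & $-\one[b\le\theta_t]$ & $B^{-t}$ & $-\theta$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Separation.} The weights do not depend on $(i,l)$, and \eqref{eq:carry} gives $\ip{x'}{a'}=v_i-\theta$. To break ties, take $a=(a',a',1)$ and $x^*=(x',x',B^{-L})$. Then
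\[
\ip{x^*}{a}=2(v_i-\theta)+2^{-P}.
\]
Since $v_i-\theta$ is a multiple of $2^{-P}$, this number is nonzero and has the sign of the label. Also $(k+1)LB=o(d)$, so the dimension is $(4K+6)d_0+o(d)\le d$. We pad with zeros to dimension $d$. Thus $x^*\in\cQ_m$ separates the instance with probability $1-o(1)$.

\medskip\noindent\textbf{Incompressibility.} The instance is computed from $(M,v)$ alone. Since $L\ge m/3$, it has $N=d_0P\ge c_1dm\log d$ examples, for a constant $c_1\in(0,c]$ that depends only on $\delta$.

Suppose that $v$ is uniform. Fix $M$ and a predictor, and order the examples lexicographically. The input of example $(i,l)$ is determined by the earlier labels, and its label is a fresh fair coin. So the number of mistakes is Binomial$(N,\frac12)$. By Hoeffding's inequality, the error is at most $\frac12-\gamma$ with probability at most $\exp(-2\gamma^2N)$.

If $R\le c_1\gamma^2m\log d$, then $Rd\le\gamma^2N$, and so $2^{Rd+1}\exp(-2\gamma^2N)=o(1)$. Lemmas~\ref{lem:prg} and~\ref{lem:transfer} now give (ii). \qed

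\section{Proof of Theorem~\ref{thm:grid}}\label{sec:p2}

Integer weights cannot read off the low-order bits of a single entry of $v$. The lower bounds therefore query signed sums of all the entries, which magnify those bits by a factor of about $\sqrt d$.

\subsection{Upper Bound}

A separating vector in $\cG_m$ has margin at least $1$, by integrality. So linear programming finds $x\in[0,m-1]^d$ with $y_j\ip{x}{a_j}\ge1$ for all $j$. Round its entries independently and without bias to adjacent multiples of $1/D$, where $D=\lceil\sqrt{d\ln(2N)}\rceil$.

By Hoeffding's inequality, a given margin becomes nonpositive with probability at most $\exp(-2D^2/d)\le(2N)^{-2}$. An attempt thus fails with probability at most $\frac14$, and we make $d$ attempts. There are at most $(mD)^d$ possible outputs, which proves (i).

\subsection{Dense Queries}

Fix an integer $\Gamma$ with $1\le\Gamma\le\sqrt d$. A \emph{query} to $v$ draws $b\in\{\pm1\}^{d_0}$, a label $y\in\{\pm1\}$ and $\nu\in[\Gamma,2\Gamma]$, uniformly and independently. It then sets $\theta:=\ip{v}{b}-y\nu$.

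\begin{lemma}\label{lem:fourier}
Let $d$ be large, $d/10\le d_0\le d$ and $P\ge5\log d$. For every measurable $\phi:\{\pm1\}^{d_0}\times\R\to\{\pm1\}$ and for $v$ uniform in $\T_P^{d_0}$,
\[
\Pr_v\Big(\E_{b,y,\nu}[y\,\phi(b,\theta)]>\frac4{\log d}\Big)\le4^d\Big(\frac{30\,\Gamma\log^2d}{\sqrt d}\Big)^{d_0}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:fourier}. Now suppose that $(M,v)$ is pseudorandom, with $M\in\{0,1\}^{d_0\times k}$ and $k\le d$. Suppose also that $v=MT-s+e$, where $T\in[0,1)^k$ and $s$ is a nonnegative integer vector, and that with probability $1-o(1)$
\begin{equation}\label{eq:margin}
(\|e\|+\sqrt k)\log d+2\le\Gamma .
\end{equation}

\noindent\textbf{The instance.} For an integer $z$, let $\mathrm{un}_J(z)\in\{-1,0,1\}^J$ have its first $\min(|z|,J)$ entries equal to $\mathrm{sign}(z)$ and the rest zero. Put $J=\lceil4\sqrt d\log d\rceil$. Let $J_j$ be the smaller of $J$ and the Hamming weight of column $j$ of $M$. We draw $d^2$ independent queries. Each gives an example with label $y$ and input
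\begin{equation}\label{eq:input}
a=\Big(\mathrm{un}_{J_1}((M^Tb)_1),\dots,\mathrm{un}_{J_k}((M^Tb)_k),\ -\mathrm{un}_J(\lfloor\theta\rfloor),\ -b\Big),
\end{equation}
padded with zeros. The integer $\lfloor\theta\rfloor$ can be sampled efficiently, up to negligible statistical error.

\medskip\noindent\textbf{Separation.} Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[0,1)$. Define $x^*$ by giving coordinate $t$ of the $j$-th block the weight
\[
\lfloor tT_j+\omega_j\rfloor-\lfloor(t-1)T_j+\omega_j\rfloor\in\{0,1\}.
\]
The threshold block gets weights $1$, and the last block gets weights $s$.

Let $z=(M^Tb)_j$. If $|z|\le J_j$, the $j$-th block contributes $\mathrm{sign}(z)\lfloor|z|T_j+\omega_j\rfloor$. Given $M$, $T$ and $b$, these contributions are independent, have means $(M^Tb)_jT_j$, and lie in intervals of length one. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all queries satisfy the following:
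\begin{itemize}
\item $|\ip{v}{b}|$ and all $|(M^Tb)_j|$ are at most $\sqrt d\log d$, so no unary code is truncated;
\item the first $k$ blocks contribute $\ip{MT}{b}$ up to an error of $\sqrt k\log d$;
\item $|\ip{e}{b}|\le\|e\|\log d$.
\end{itemize}
By \eqref{eq:margin}, $\ip{x^*}{a}$ then differs from $\ip{v}{b}-\theta=y\nu$ by less than $\Gamma\le\nu$. So $x^*$ separates the instance.

\medskip\noindent\textbf{Incompressibility.} Given $M$, any predictor is a function $\phi(b,\theta)$. If $\E[y\phi]\le4/\log d$, its expected error is at least $\frac12-2/\log d$. Its error on the instance is then at most $\frac12-3/\log d$ with probability at most $\exp(-2d^2/\log^2d)$. Together with Lemma~\ref{lem:fourier}, this shows that Lemma~\ref{lem:transfer} applies with
\begin{equation}\label{eq:eps}
\log\varepsilon\le-d_0\log(\sqrt d/\Gamma)+O(d\log\log d).
\end{equation}

\subsection{Choice of Parameters}

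\noindent\textbf{Part (ii).} Use \eqref{eq:carry} with $P=\lceil5\log d\rceil$, $d_0=\lfloor d/7\rfloor$ and $\Gamma=\lceil d^{1/2-\delta/5}\rceil$. Then \eqref{eq:noise} implies \eqref{eq:margin}. Repeat the last block of \eqref{eq:input} three times, and write $s$ as a sum of three $0/1$ vectors. All weights are then $0$ or $1$. The dimension is at most $3d_0+J+3d_0\le d$. By \eqref{eq:eps}, $\log\varepsilon\le-(\frac\delta{35}-o(1))d\log d$, which proves (ii).

\medskip\noindent\textbf{Part (iii).} In A.2 take $P=\lceil\log^2d\rceil$ and $d_0=d-\lceil d^{2/3}\rceil$ rows. Index $k=\ell P$ columns by pairs $(j,l)$ with $j\in[\ell]$ and $0\le l<P$. Let $M_{i,(j,l)}$ be the coefficient of $2^l$ in the binary expansion of $A_{ij}$. Let $T_{(j,l)}$ be the fractional part of $2^lu_j/q$.

Put $e=\eta/q$ and $s=\lfloor MT+e\rfloor\in\{0,\dots,k\}^{d_0}$. Then $v:=MT-s+e$ equals $(Au+\eta\bmod q)/q$. Since $2^P$ is superpolynomial in $d$, the pair $(M,v)$ is pseudorandom.

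Here $k$ is polylogarithmic and $\|e\|\le1$, so \eqref{eq:margin} holds with a polylogarithmic $\Gamma$. The dimension is at most $(k+1)J+d_0\le d$, and $x^*\in\cG_{k+1}$. By \eqref{eq:eps}, $\log\varepsilon\le-\frac d2\log d+O(d\log\log d)$, which proves (iii). \qed

\section{Proof of Theorems~\ref{thm:distill} and~\ref{thm:fl}}\label{sec:p3}

We first analyze Algorithm~\ref{alg}. We then construct a federation of $n$ clients. The case $n=1$ gives Theorem~\ref{thm:distill}(ii), and larger $n$ gives Theorem~\ref{thm:fl}.

\subsection{Upper Bound}

\noindent\textbf{Loss.} Column $j$ of $U^{-1}$ has an entry equal to $1$ and has squared $H$-norm $D_j$. So $D_j\ge1$ and $r_j\ge0$. Also $\prod_jD_j=\det H$. Line 5 ensures $|(U(\hat x-w))_j|\le2^{-r_j}\Delta/2$, and hence
\[
\|\hat x-w\|_H^2=\sum_jD_j\,(U(\hat x-w))_j^2\le d\Delta^2/4\le\rho^2 .
\]
For every $x\in\cQ_m$ this gives $f(\hat x)-f(w)\le\mu\rho^2\le\mu\|x-w\|^2\le f(x)-f(w)$.

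\medskip\noindent\textbf{Rate.} The centers of $x^0$ are averages of entries of $w$. So $x^0$ and $\Delta$ take $d\log m+O(m(p+\log d))$ bits. Since $H\succeq I$, we have $\|\hat x-x^0\|\le2\rho$, and therefore
\[
\sum_j2^{-r_j}|z_j|=\|\hat x-x^0\|_1/\Delta\le2\rho\sqrt d/\Delta\le d+2 .
\]
Encode $z_j$ by its sign, the $r_j$ low bits of $|z_j|$, and $\lfloor2^{-r_j}|z_j|\rfloor$ in unary (a Golomb--Rice code). This takes at most $\sum_j(r_j+2)+d+2\le\frac d2\log\bar\kappa+4d+2$ bits.

If $H=\kappa I$, the $r_j$ are all equal and cost $o(d)$ bits. In general, the Elias gamma code stores $r_j$ in at most $2\log(r_j+1)+1$ bits. By concavity, the average of this over $j$ is at most $2\log(2+\frac12\log\bar\kappa)+1$. This proves Theorem~\ref{thm:distill}(i).

\subsection{The Federation}

Let $2n<m\le d^c$, and let the $\lambda_j$ be as in Theorem~\ref{thm:distill}(ii). Put $P=\lceil\log d\rceil$, $d_1=kP$ and $d_0=d-d_1$. For large $d$ we have $d_1\le d^{1-\delta/2}$.

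In \eqref{eq:carry}, a carry can equal $3$ only where $e$ is nonzero. At such positions, decrease both $s$ and $e$ by one. Then $v$ and the support of $e$ are unchanged, $s\in\{0,1,2\}^{d_0}$ and $\|e\|_\infty<1$. Put
\[
\tau=(u^{(1)},\dots,u^{(P)})\in\{0,1\}^{d_1},\qquad W=[\,2^{-1}M\mid\cdots\mid2^{-P}M\,].
\]
Then $v=W\tau-s+e$. Give each client $i$ an independent copy $(M_i,W_i,\tau_i,s_i,e_i,v_i)$; in this section the subscript $i$ indexes clients. Draw $z$ uniformly from $\{2n,\dots,m-1\}^{d_0}$, and define
\[
x^*:=\Big(z-\sum_is_i,\ \sum_i\tau_i\Big)\in\cG_m,\qquad
\xi_i:=\Big(W_i(\tau_i-\tfrac12\one)+e_i,\ \tfrac12\one-\tau_i\Big),\qquad w_i:=x^*+\xi_i .
\]
The secrets of client $i$ cancel from its own teacher:
\begin{equation}\label{eq:teacher}
w_i=(z+v_i,0)+o_i,\qquad o_i:=\Big(-\tfrac12W_i\one-\sum_{i'\ne i}s_{i'},\ \tfrac12\one+\sum_{i'\ne i}\tau_{i'}\Big).
\end{equation}
The entries of $w_i$ are multiples of $2^{-P-1}$ of size at most $m+2$, so $p=O(\log d)$.

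Let $V_i:=\{(W_ig,-g):g\in\R^{d_1}\}$. Gram--Schmidt without normalization gives, in polynomial time, a rational orthogonal basis $a_1,\dots,a_d$ of $\R^d$ whose first $d_1$ vectors span $V_i$. Rescale it so that $\|a_j\|^2\in[(1-\frac1d)\lambda_j,\lambda_j]$. These are the inputs of client $i$, and they depend only on $M_i$. Their Hessian $H_i$ has eigenvalues $\|a_j\|^2$, and $\|x\|_{H_i}\le\|x\|$ for $x\in V_i$.

\begin{claim}\label{cl:good}
For each $i$, with probability $1-O(d^{-\delta/3})$, we have $f_i(x^*)\le(\frac14+o(1))d$.
\end{claim}

\begin{proof}
Put $g=\tau_i-\frac12\one$. Given $M_i$, each entry of $W_ig$ is a centered sum of three independent uniform elements of $\T_P$. Its square is bounded, and its mean is a number below $\frac14$ that does not depend on $M_i$. Two such squares are conditionally independent unless their rows of $M_i$ intersect, which has probability at most $9/k$. Hence $\mathrm{Var}(\|W_ig\|^2)=O(d^2/k)$.

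By Chebyshev's inequality, $\|W_ig\|^2\le d/4+d/\log d$ except with probability $O(k^{-1}\log^2d)$. By \eqref{eq:noise}, $\lambda_d\|e_i\|^2\le d^{1+c-\delta/2}=o(d)$ except with probability $Pd^{-\delta/2}$. Finally, $\|g\|^2=o(d)$ and
\[
\sqrt{f_i(x^*)}=\|\xi_i\|_{H_i}\le\|(W_ig,-g)\|+\sqrt{\lambda_d}\,\|e_i\| .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:hard}
Let $1\le\alpha\le d$. A scheme of rate at most $\log(m-2n)+\frac12\log(\bar\kappa/\alpha)-1.09$ that sees only the instance of client $i$ has $f_i(h_\pi)>0.26\alpha d$ with probability $1-o(1)$.
\end{claim}

\begin{proof}
By \eqref{eq:teacher}, the instance can be generated from $(M_i,v_i)$ by sampling $z$ and the other clients. So we may use Lemma~\ref{lem:transfer}. Let $v_i$ be uniform, and fix $M_i$, the other clients and a predictor $h$. The inputs form a basis, so $h$ agrees on them with a linear model $x$. Thus
\[
f_i(h)=\|x-o_i-(z+v_i,0)\|_{H_i}^2 .
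\]
The vector $z+v_i$ is uniform on $((m-2n)2^P)^{d_0}$ points of a grid with spacing $2^{-P}$.

Let $H'$ be the leading $d_0\times d_0$ block of $H_i$, and put $\rho^2=0.26\alpha d$. Completing the square shows that the grid points with $f_i(h)\le\rho^2$ lie in an $H'$-ball of radius $\rho$. The cubes of side $2^{-P}$ centered at these points have disjoint interiors. They lie in the concentric ball of radius $\rho+1$, because $\sqrt{\lambda_dd}\,2^{-P}\le1$. The Euclidean unit ball of $\R^{d_0}$ has volume at most $(2\pi\mathrm e/d_0)^{d_0/2}$, where $\mathrm e$ is Euler's number. Hence
\[
\Pr\big(f_i(h)\le\rho^2\big)\le\Big(\frac{2\pi\mathrm e(\rho+1)^2}{d_0}\Big)^{d_0/2}(\det H')^{-1/2}(m-2n)^{-d_0}.
\]
Fischer's inequality gives $\det H'\ge\lambda_d^{-d_1}\det H_i\ge\frac14\lambda_d^{-d_1}\bar\kappa^d$. Since $d_1\log d=o(d)$, the logarithm of the probability is at most
\[
-d\Big[\log(m-2n)+\tfrac12\log(\bar\kappa/\alpha)-\tfrac12\log(0.52\pi\mathrm e)\Big]+o(d).
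\]
As $\frac12\log(0.52\pi\mathrm e)<1.08$, Lemmas~\ref{lem:prg} and~\ref{lem:transfer} give the claim.
\end{proof}

For $n=1$, Claims~\ref{cl:good} and~\ref{cl:hard} prove Theorem~\ref{thm:distill}(ii).

\subsection{Averaging}

For Theorem~\ref{thm:fl}, use the two-level spectrum. Part (i) follows from Claim~\ref{cl:hard} with $\alpha=1$, because $m-2n\ge m/2$ and $\log\bar\kappa=\log\kappa-o(1)$.

For part (ii), note that $\frac1n\sum_iw_i=x^*+\frac1n\sum_i\xi_i$, and that the $\xi_i$ are independent. The first block of $\xi_i$ equals $s_i+v_i-\frac32(1-2^{-P})\one$. So each coordinate of $\xi_i$ lies in a fixed interval of length $3$ inside $(-2,2)$. Its mean comes only from $e_i$, and has absolute value at most $Pd^{-\delta}\le\frac14$.

By Hoeffding's inequality, a coordinate of $\frac1n\sum_i\xi_i$ has absolute value at least $\frac12$ with probability at most $2\exp(-n/72)$. Only then can $\hat x$ differ from $x^*$ in that coordinate, and the difference is at most $2$. If $C_0$ is large enough,
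\[
\E\|\hat x-x^*\|^2\le8d\exp(-n/72)\le10^{-7}d/\kappa .
\]
So $\kappa\|\hat x-x^*\|^2\le10^{-5}d$ with probability at least $0.99$. Since $n\le d^c$, Claim~\ref{cl:good} holds for all clients at once with probability $1-o(1)$. On these two events, every $i$ satisfies
\[
\sqrt{f_i(\hat x)}\le\sqrt{f_i(x^*)}+\sqrt\kappa\,\|\hat x-x^*\|\le(0.504+o(1))\sqrt d\le\sqrt{0.26d}.
\]
This proves Theorem~\ref{thm:fl}. \qed

\appendix

\section{Omitted Details in Proof of Theorem~\ref{thm:learned}}\label{app:prg}

\begin{proof}[Proof of Lemma~\ref{lem:prg}]
For $0\le j\le P$, let $Y_j$ be uniform in $\T_j^{d_0}$ and independent of everything else. Define
\[
v^{[j]}:=\Big(Y_j+\sum_{l>j}2^{-l}\big(Mu^{(l)}+\eta^{(l)}\big)\Big)\bmod1 .
\]
Then $v^{[0]}=v$, and $v^{[P]}$ is uniform and independent of $M$.

Fix $j\in[P]$. Write $Mu^{(j)}+\eta^{(j)}=2g+b$, with $g$ an integer vector and $b\in\{0,1\}^{d_0}$. The vector $(Y_{j-1}+2^{-(j-1)}g)\bmod1$ is uniform in $\T_{j-1}^{d_0}$ and independent of $M$, the secrets and the noise. So $(M,v^{[j-1]})$ has the law of
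\[
\Big(M,\ \Big(Y_{j-1}+2^{-j}b+\sum_{l>j}2^{-l}\big(Mu^{(l)}+\eta^{(l)}\big)\Big)\bmod1\Big).
\]
This pair is efficiently computable from the 3XOR instance $(M,b)$ and independent randomness, which a circuit may have hard-wired. If $b$ is uniform instead, then $Y_{j-1}+2^{-j}b$ is uniform in $\T_j^{d_0}$, and we obtain the law of $(M,v^{[j]})$.

Apply A.1 to the index $j$ with the largest distinguishing advantage. The total advantage is then at most $Pd^{-\delta}=o(1)$.
\end{proof}

\section{Omitted Details in Proof of Theorem~\ref{thm:grid}}\label{app:fourier}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Put $p=30\Gamma\log^2d/\sqrt d$. We may assume $p\le1$. We show that correlation with the label forces a large Fourier coefficient at an intermediate frequency, and then that few vectors $v$ have one.

\medskip\noindent\textit{Step 1: a large coefficient.} We always have $|\theta|\le3d$. So we may restrict $\phi(b,\cdot)$ to $[-\pi d,\pi d)$ and extend it with period $2\pi d$. Let $g_\xi(b)$ be its Fourier coefficient at the frequency $\xi\in\frac1d\mathbb Z$, so that $|g_\xi(b)|\le1$. Define
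\[
F(z)=\E_b\,\phi(b,\ip{v}{b}+z),\qquad G(z)=\frac1\Gamma\int_z^{z+\Gamma}F(t)\,dt .
\]
Then $|F|,|G|\le1$ and $\E[y\phi]=\frac12(G(-2\Gamma)-G(\Gamma))$. The Fourier coefficients satisfy
\[
\hat F(\xi)=\E_b\big[g_\xi(b)\exp(\mathrm i\xi\ip{v}{b})\big],\qquad|\hat G(\xi)|\le|\hat F(\xi)|\min(1,2/|\xi|).
\]
Let $\Xi$ be the set of frequencies with $1/(\Gamma\log d)<|\xi|\le d^2$. It has at most $2d^3$ elements.

Suppose that $|\hat F(\xi)|<d^{-4}$ for all $\xi\in\Xi$. Then $\sum_{\xi\in\Xi}|\hat G(\xi)|\le2/d$. By Cauchy--Schwarz and Parseval,
\[
\sum_{|\xi|>d^2}|\hat G(\xi)|\le\Big(\sum_{|j|>d^3}4d^2/j^2\Big)^{1/2}\le\sqrt{8/d}.
\]
Let $G_0$ be the part of the Fourier series of $G$ with $|\xi|\le1/(\Gamma\log d)$. The function $G$ is continuous and its Fourier series converges absolutely. So for large $d$ we have $\|G-G_0\|_\infty\le3/\sqrt d$, and hence $\|G_0\|_\infty\le2$.

Bernstein's inequality states that a trigonometric polynomial with frequencies at most $\sigma$ in absolute value has derivative at most $\sigma$ times its supremum norm. Thus $|G_0'|\le2/(\Gamma\log d)$, and
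\[
\E[y\phi]\le3/\log d+3/\sqrt d\le4/\log d .
\]
So the event in the lemma implies that $v$ lies in $S_\xi:=\{v:|\hat F(\xi)|\ge d^{-4}\}$ for some $\xi\in\Xi$.

\medskip\noindent\textit{Step 2: each $S_\xi$ is small.} Suppose $S_\xi$ is nonempty. For $v\in S_\xi$, choose a unit complex number $\sigma_v$ with $\sigma_v\hat F(\xi)=|\hat F(\xi)|$. Average over $v$ uniform in $S_\xi$ and apply Cauchy--Schwarz in $b$:
\[
d^{-8}\le\E_b\Big|\E_{v\in S_\xi}\sigma_v\exp(\mathrm i\xi\ip{v}{b})\Big|^2\le\E_{v,v'\in S_\xi}\prod_{j=1}^{d_0}\big|\cos\xi(v_j-v'_j)\big| .
\]
Hence there is a $v'$ for which the product is at least $\frac12d^{-8}$ for at least a fraction $\frac12d^{-8}$ of the $v\in S_\xi$. Since $|\cos t|\le\exp(-\frac12\sin^2t)$, each such $v$ satisfies
\[
\sum_j\sin^2\xi(v_j-v'_j)\le2\ln(2d^8)\le12\log d .
\]
Put $\zeta=4\log d/\sqrt d$. Then all but at most $d/\log d$ coordinates of $v$ satisfy
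\begin{equation}\label{eq:sin}
|\sin\xi(v_j-v'_j)|\le\zeta .
\end{equation}
The solutions $v_j\in[0,1)$ of \eqref{eq:sin} lie in at most $|\xi|/\pi+2$ intervals of length at most $\pi\zeta/|\xi|$. So a uniform $v_j\in\T_P$ satisfies \eqref{eq:sin} with probability at most
\[
\Big(\frac{|\xi|}\pi+2\Big)\Big(\frac{\pi\zeta}{|\xi|}+2^{-P}\Big)\le\zeta+2\pi\zeta\,\Gamma\log d+d^{-2}\le p .
\]
Take a union bound over the set of exceptional coordinates, and use $p\ge d^{-1/2}$. This gives
\[
\tfrac12d^{-8}\Pr(v\in S_\xi)\le2^dp^{\,d_0-d/\log d}\le2^{3d/2}p^{d_0}.
\]
Summing over $\Xi$ bounds the probability in the lemma by $4d^{11}2^{3d/2}p^{d_0}$, which is at most $4^dp^{d_0}$ for large $d$.
\end{proof}

\end{document}
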